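\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\tr}{\operatorname{tr}}

\title{The matrix-vector cost of the condition number of a large matrix function:
spectral norm versus Frobenius norm\thanks{Version of January 2027.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a complex $n\times n$ matrix $A$ available through products with $A$ and $A^*$, we ask how
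many products are needed to estimate the condition number of $f(A)$, that is, the norm of the
Fr\'echet derivative. We assume that $f$ is analytic near a compact convex set $\Omega$ with more
than one point, and that $A$ satisfies a resolvent bound outside $\Omega$ with constant $K$.
In the spectral norm, $O(\log n)$ products give the condition number and a nearly worst
perturbation to any fixed absolute accuracy; the hidden constant is very large.
In the Frobenius norm, which is the case accessible to Lanczos bidiagonalization, the cost is
exponentially higher. If $f$ is not rational, then for all $R\ge1$ and $\delta>0$ there is a $K$,
independent of $n$, for which every randomized algorithm needs $n^{1-\delta}$ products to
estimate the condition number within a factor $R$, and $\Omega(n)$ products to find a
perturbation attaining a fraction $1/R$ of it. These lower bounds persist if shifted solves and
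exact products with $f(A)$ are allowed.
\end{abstract}

\section{Introduction}
Let $A$ be a large $n\times n$ complex matrix, and let $f$ be analytic near its spectrum. The first
order effect on $f(A)$ of a perturbation $E$ is the Fr\'echet derivative $L_f(A,E)$. We study the
absolute condition numbers
\begin{equation}\label{eq:kappa}
\kappa_F(A)=\max_{\|E\|_F=1}\|L_f(A,E)\|_F,\qquad
\kappa_2(A)=\max_{\|E\|=1}\|L_f(A,E)\| ,
\end{equation}
induced by the Frobenius and by the spectral norm \cite[Chapter 3]{Higham}.

Gaaf and Simoncini \cite{GS} approximate the leading singular triplets of $f(A)$ by an inexact
Lanczos bidiagonalization that only applies $A$ and $A^*$ to vectors. They close by proposing to
estimate norms of Fr\'echet derivatives in the same way. The natural target is $\kappa_F(A)$,
which is the largest singular value of the map $E\mapsto L_f(A,E)$. By contrast, $\kappa_2(A)$ is
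the value of a nonconvex problem with no such structure. The obstacle is that the Lanczos vectors
are now $n\times n$ matrices. One may start from a matrix of rank one, but the rank is multiplied at
every step. The question is whether truncation, randomization, or a different method altogether
can keep the number of products as low as it is for $\|f(A)\|$, where it grows like $\log n$ at
fixed accuracy.

We show that the answer depends on the norm, and that the apparently harder norm is the cheap
one. The matrices considered have their spectrum in a compact convex set $\Omega$, near which $f$
is analytic, and satisfy the resolvent bound (\ref{eq:class}) with a constant $K$.

\begin{enumerate}
\item For fixed $f$, $\Omega$, $K$ and $\varepsilon$, the number $\kappa_2(A)$ can be computed to
absolute accuracy $\varepsilon$ with $O(\log n)$ products, together with a perturbation of
bounded rank that nearly attains it (Theorem~\ref{th:upper}).
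\item Let $f$ be any function that is not rational, such as the exponential, the square root or
the logarithm. For every $R\ge 1$ and $\delta>0$ there is a fixed $K$ for which estimating
$\kappa_F(A)$ within a factor $R$ takes $n^{1-\delta}$ products. Finding a perturbation that attains
$\kappa_F(A)/R$ takes $\Omega(n)$ products (Theorem~\ref{th:lower}).
\end{enumerate}

Since $n$ products determine $A$, in the worst case even the order of magnitude of $\kappa_F(A)$
costs almost as much as reading the matrix. The lower bounds hold for all adaptive randomized
algorithms, and they are not caused by the inner iteration: they remain valid when products with
$f(A)$ are exact and have unit cost. Rational functions are a true exception
(Corollary~\ref{cor:rational}).

Section~\ref{sec:known} recalls earlier work, and section~\ref{sec:setting} fixes the setting.
The spectral norm is treated in section~\ref{sec:upper}. Section~\ref{sec:embed} relates $\kappa_F$
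to the norm of a sum of Kronecker products, and section~\ref{sec:hide} shows that a large value of
this norm can be hidden from almost linearly many queries. The lower bounds follow in
section~\ref{sec:lower}. Limitations are collected in section~\ref{sec:final}.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and
$\langle X,Y\rangle=\tr(X^TY)$ for real matrices. For a linear map on matrices, $\|\cdot\|$ is the
norm induced by the Frobenius norm. A contraction is a matrix of spectral norm at most one.
The divided difference of $f$ is $f[z,w]$, with $f[z,z]=f'(z)$.

\section{Available techniques and known lower bounds}\label{sec:known}
Work related to (\ref{eq:kappa}) falls into three groups.

\begin{enumerate}
\item The power method for $\kappa_F$ goes back to Kenney and Laub \cite{KL}; it works with dense
$n\times n$ iterates. For large $A$, Krylov methods evaluate $L_f(A,E)$ for $E$ of low rank, or its
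action on a vector \cite{KR,Kressner,KO}. The application in \cite{KR} is to the conditioning of
$f(A)\bb$ for a given $\bb$, which is a different quantity.

\item A priori bounds avoid the optimization over $E$. Crouzeix and Kressner \cite{CK} prove that
$\kappa_F(A)$ is at most $(1+\sqrt2)^2$ times the maximum of $|f'|$ on the field of values. Such
bounds need not be sharp for a given non-normal matrix.

\item Simchowitz, El Alaoui and Recht \cite{SER} show that detecting a rank one spike of constant
size in a Gaussian matrix takes $\Omega(\log n)$ adaptive products. Lower bounds for linear systems
and spectral sums are in \cite{BHSW,DEM}; they become linear in $n$ when the problem is very ill
conditioned or when $A^*$ is unavailable. In \cite{MSW} the query vectors are required to have
Kronecker structure. Here $A^*$ is available, the queries are unrestricted, and all parameters
are independent of $n$.
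\end{enumerate}

Our proofs borrow several ideas. The spiked Gaussian model and the truncation of the likelihood
ratio come from \cite{SER}. Large families of matrix tuples with small mutual Kronecker norms were
studied by Pisier \cite{Pisier}. Timoney \cite{Timoney} expresses norms of maps
$E\mapsto\sum_iA_iEB_i$ through two small Gram matrices. The averaging step in
Lemma~\ref{lem:range} is modeled on the convexity of the essential joint numerical range
\cite{LP}. The main new step is in section~\ref{sec:hide}: for most hidden parameters, the
truncated posterior distribution of the spike stays strongly log-concave for $n^{1-\delta}$
adaptive queries.

\section{The setting}\label{sec:setting}
Throughout, $\Omega\subset\C$ is compact and convex with more than one point, and $f$ is analytic
in a neighborhood of $\Omega$. For $K\ge1$ and $n\ge2$, let $\cA_n(K)$ be the set of
$A\in\C^{n\times n}$ with spectrum in $\Omega$ such that
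\begin{equation}\label{eq:class}
\|(zI-A)^{-1}\|\le K/\operatorname{dist}(z,\Omega),\qquad z\notin\Omega .
\end{equation}
This class contains all matrices with field of values in $\Omega$, and all matrices with spectrum
in $\Omega$ and an eigenvector basis of condition number at most $K$.

An algorithm knows $f$, $\Omega$, $K$ and $n$. It learns about $A$ through products $A\bv$ and
$A^*\bv$, where $\bv$ may depend on earlier answers and on random choices. Arithmetic is exact,
and the cost is the worst case number of products.

If the contour $\Gamma$ encloses $\Omega$, then
\begin{equation}\label{eq:cauchy}
L_f(A,E)=\frac1{2\pi\mathrm i}\oint_\Gamma f(z)(zI-A)^{-1}E(zI-A)^{-1}\,dz .
\end{equation}
Hence $\tr(Y L_f(A,E))=\tr(E\,L_f(A,Y))$, and duality of the spectral and nuclear norms gives
\begin{equation}\label{eq:dual}
\kappa_2(A)=\max_{\|\bu\|=\|\bv\|=1}\|L_f(A,\bv\bu^*)\|_* .
\end{equation}
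Thus $\kappa_2(A)$ is also the condition number in the nuclear norm. Interpolation between
Schatten norms then yields $\kappa_F(A)\le\kappa_2(A)$. Taking for $\bv$ and $\bu$ right and left
eigenvectors of an eigenvalue $z$ shows that $\kappa_F(A)\ge|f'(z)|$. If $f'$ has no zero in
$\Omega$, absolute error bounds therefore imply relative ones.

\section{The spectral norm}\label{sec:upper}
When $f$ is a polynomial, the objective in (\ref{eq:dual}) depends on $\bu$ and $\bv$ only through
a fixed number of quadratic forms. The set of their joint values is not convex in general, so
extremal eigenvectors alone do not describe it. The next lemma shows that a subspace of bounded
dimension nevertheless reproduces the whole set.

\begin{lemma}\label{lem:range}
Let $M_1,\dots,M_\ell$ be $n\times n$ Hermitian matrices such that $M_\by=\sum_iy_iM_i$ is a
contraction for every unit $\by\in\R^\ell$. Let $\phi(\bu)=(\bu^*M_i\bu)_{i=1}^\ell$ and
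$0<\eta\le1/2$. With $C(\ell,\eta)\log n$ products with the $M_i$ one can compute a subspace $V$
of dimension at most $C(\ell,\eta)$ for which the following holds with probability at least
$9/10$: for every unit $\bu\in\C^n$ there is a unit $\widetilde\bu\in V$ with
$\|\phi(\bu)-\phi(\widetilde\bu)\|\le7\eta$.
\end{lemma}

{\it Proof.}
Fix a finite $\eta$-net of the unit sphere of $\R^\ell$, and let $h=\lceil\eta^{-2}\rceil$,
$T=h(2h+1)$ and $V_0=\{0\}$. If some $V_j$ below equals $\C^n$, we return it. Given $V_j$, compute
for each $\by$ in the net a unit vector $\bx_{j,\by}\perp V_j$ whose Rayleigh quotient for $M_\by$ is
within $\eta$ of the maximum over $V_j^\perp$. Set
$$
V_{j+1}=V_j+\sum_iM_iV_j+\operatorname{span}_{\by}\{\bx_{j,\by}\},\qquad V=V_T .
$$
The dimensions and the number of eigenvalue problems are bounded in terms of $\ell$ and $\eta$.
The power method with a random start \cite{KW}, applied to the real form of the compression of
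$I+M_\by$, solves all these problems with probability $9/10$ within the stated cost. Assume it does.

Let $\widehat\bc\perp V_j$ be a unit vector. For a unit $\by'$ and a net point $\by$ within distance
$\eta$ we have $\by'\cdot\phi(\bx_{j,\by})\ge\by'\cdot\phi(\widehat\bc)-3\eta$. By separation,
\begin{equation}\label{eq:hull}
\operatorname{dist}\bigl(\phi(\widehat\bc),\ \operatorname{conv}_{\by}\{\phi(\bx_{j,\by})\}\bigr)\le3\eta .
\end{equation}

Now let $\bu$ be a unit vector. The $h$ spaces $V_{t+2h+1}\cap V_t^\perp$, with
$t=0,2h+1,\dots,(h-1)(2h+1)$, are mutually orthogonal. For one such $t$ we can thus write an
orthogonal decomposition $\bu=\ba+\bb+\bc$ with $\ba\in V_t$, $\bc\perp V_{t+2h+1}$ and
$\|\bb\|\le\eta$. Since $M_i\ba\in V_{t+1}$, we have $\phi(\ba+\bc)=\phi(\ba)+\phi(\bc)$, and this
point is within $2\eta$ of $\phi(\bu)$.

Suppose $\bc\ne0$, and put $\widehat\bc=\bc/\|\bc\|$. For the $h$ indices
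$j=t+1,t+3,\dots,t+2h-1$, draw $\bx_j$ independently among the $\bx_{j,\by}$ so that
$\E\phi(\bx_j)$ is within $3\eta$ of $\phi(\widehat\bc)$; this is possible by (\ref{eq:hull}).
The average of the $\phi(\bx_j)$ has variance at most $1/h\le\eta^2$. For some outcome it is
therefore within $4\eta$ of $\phi(\widehat\bc)$.

The vectors $\ba$ and $\bx_j$ are mutually orthogonal. They have no cross terms in any $M_i$,
because $M_i\ba\in V_{t+1}$, $M_i\bx_j\in V_{j+2}$ and $\bx_j\perp V_j$. Hence
$\bu_0=\ba+\|\bc\|h^{-1/2}\sum_j\bx_j\in V$ satisfies $\|\phi(\bu_0)-\phi(\ba+\bc)\|\le4\eta$.
If $\bc=0$, take $\bu_0=\ba$. In both cases $\|\bu_0\|^2=1-\|\bb\|^2$, so normalizing $\bu_0$
changes $\phi$ by at most $\eta^2$. \endproof

\begin{theorem}\label{th:upper}
For $K\ge1$ and $\varepsilon>0$ there are a constant $C=C(f,\Omega,K,\varepsilon)$ and an algorithm
using at most $C\log n$ products with the following property. For every $A\in\cA_n(K)$, with
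probability at least $9/10$ it returns a number $\widehat\kappa$ and a matrix $E$ of rank at most
$C$ such that
$$
|\widehat\kappa-\kappa_2(A)|\le\varepsilon,\qquad \|E\|=1,\qquad
\|L_f(A,E)\|\ge\kappa_2(A)-\varepsilon .
$$
\end{theorem}

{\it Proof.}
Let $\Gamma$ be the boundary of a small convex neighborhood of $\Omega$. By (\ref{eq:class}) and
Cauchy's formula, $\|A\|$ is bounded in terms of $\Omega$ and $K$. By Runge's theorem and
(\ref{eq:cauchy}), there is a polynomial $p(z)=\sum_{j=0}^kc_jz^j$ such that
$\|L_f(A,E)-L_p(A,E)\|\le(\varepsilon/3)\|E\|$ for all $n$, all $A\in\cA_n(K)$ and all $E$.

Let $S_\bv=[\bv,A\bv,\dots,A^{k-1}\bv]$ and $S'_\bu=[\bu,A^*\bu,\dots,(A^*)^{k-1}\bu]$, with Gram
matrices $G_\bv$ and $G'_\bu$. Let $H=(c_{i+j+1})_{i,j=0}^{k-1}$, where $c_j=0$ for $j>k$. Then
$L_p(A,\bv\bu^*)=S_\bv H(S'_\bu)^*$, and polar decompositions give
\begin{equation}\label{eq:gram}
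\|L_p(A,\bv\bu^*)\|_*=\|G_\bv^{1/2}H\,(G'_\bu)^{1/2}\|_* .
\end{equation}
The right-hand side is uniformly continuous on bounded sets of $k\times k$ Gram matrices. The real
and imaginary parts of their entries are quadratic forms of Hermitian matrices of bounded norm,
each of which can be applied with at most $4k$ products.

Apply Lemma~\ref{lem:range} to these matrices, suitably scaled, with $\eta$ small enough. After
$2k\dim V$ further products, (\ref{eq:gram}) is known for all $\bu,\bv\in V$. A search over a
finite net of unit vectors of $V$ gives $\bu,\bv$ whose value $\widehat\kappa$ is within
$\varepsilon/3$ of the maximum over all unit vectors of $\C^n$. By (\ref{eq:dual}), this maximum is
the spectral condition number of $p(A)$.

Let $L_p(A,\bv\bu^*)=U_1\Sigma U_2^*$ be a compact singular value decomposition, and put
$E=U_2U_1^*$. (If the matrix is zero, take any $E$ of rank one and norm one.) Then $E$ has rank at
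most $k$, and $\bu^*L_p(A,E)\bv=\tr\Sigma=\widehat\kappa$. Both estimates follow. \endproof

The factor $\log n$ cannot be removed in general. For $f=\exp$ and Hermitian $A$ one has
$\kappa_2(A)=e^{\lambda_{\max}(A)}$, and the detection bound of \cite{SER} applies.

\section{The Frobenius norm and sums of Kronecker products}\label{sec:embed}
Let $H_1,\dots,H_r$ and $B_1,\dots,B_r$ be real symmetric $N\times N$ matrices, and define
$$
\cB(Y)=\sum_{i=1}^rB_iYH_i,\qquad\text{so that}\qquad \|\cB\|=\Bigl\|\sum_{i=1}^rB_i\otimes H_i\Bigr\| .
$$
The $H_i$ will be known and the $B_i$ unknown. A {\it round} consists of choosing $\bv\in\R^N$ and
receiving all of $B_1\bv,\dots,B_r\bv$.

We want a matrix $A$ whose condition number measures $\|\cB\|$. Since $A$ acts on both sides of $E$,
terms pairing $H$ with $H$ and $B$ with $B$ also arise, and they would dominate. We cancel them by
using isotropic vectors of a Loewner matrix.

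\begin{lemma}\label{lem:embed}
Assume that $f$ does not coincide on $\Omega$ with a rational function. For every $r$ there are $s$,
$K$ and $\omega>0$, depending only on $f,\Omega,r$, with the following property. If all $H_i,B_i$
have norm at most $4$ and $n\ge2N(s+2)$, one can associate with them a diagonalizable
$A\in\cA_n(K)$ such that:

{\rm(i)} for any function $g$, a product with $g(A)$ or $g(A)^*$ can be formed in $2s$ rounds;

{\rm(ii)} $\bigl|\omega\kappa_F(A)-\|\cB\|\bigr|\le1$;

{\rm(iii)} for $\|E\|_F\le1$ we have
$\bigl|\omega\|L_f(A,E)\|_F-(\sum_{l=1}^4\|\cB(Y_l)\|_F^2)^{1/2}\bigr|\le1$, where the real matrices
$Y_l$ depend only on $E$ and satisfy $\sum_l\|Y_l\|_F^2\le1$.
\end{lemma}

{\it Proof.}
The matrices $\Phi=(f[z_j,z_k])_{j,k=0}^s$, for distinct $z_j\in\Omega$, have unbounded rank; this
is classical, cf.\ \cite{AA}. Indeed, otherwise the functions $f[\cdot,w]$, $w\in\Omega$, would span
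a space of finite dimension. A nontrivial relation $\sum_jc_jf[z,w_j]=0$ could then be solved for
$f(z)$. This would make $f$ rational on $\Omega$ outside a finite set, hence everywhere on $\Omega$
by continuity.

Choose the nodes so that $\operatorname{rank}\Phi\ge2r+2$. On the hyperplane of vectors with zero
sum, the symmetric bilinear form $\bx^T\Phi\by$ has rank at least $2r$. Over $\C$ this hyperplane
therefore contains $\ba_1,\dots,\ba_{2r}$ with $\ba_i^T\Phi\ba_l=\delta_{il}$. The vectors
$\bx_i=(\ba_i+\mathrm i\ba_{r+i})/\sqrt2$ and $\by_i=(\ba_i-\mathrm i\ba_{r+i})/\sqrt2$ satisfy
\begin{equation}\label{eq:isotropic}
\bx_i^T\Phi\bx_l=\by_i^T\Phi\by_l=0,\qquad \bx_i^T\Phi\by_l=\delta_{il}.
\end{equation}
For $j=0,\dots,s$ put $D_j=\operatorname{diag}\bigl(\sum_i(\bx_i)_jH_i,\ \sum_i(\by_i)_jB_i\bigr)$.
Then $\sum_jD_j=0$.

Let $U_-,U_1,\dots,U_s,U_+$ be disjoint blocks of $2N$ columns of $I_n$. For $\tau\ge1$ define
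$$
\Pi_j=(U_j+\tau U_-)(U_j^*+\tau D_jU_+^*)\quad(1\le j\le s),\qquad
\Pi_0=I-\sum_{j=1}^s\Pi_j,\qquad A=\sum_{j=0}^sz_j\Pi_j .
$$
We have $\Pi_j\Pi_k=\delta_{jk}\Pi_j$, so the $\Pi_j$ are the spectral projectors of $A$. Thus
(\ref{eq:class}) holds for any $K\ge\sum_j\|\Pi_j\|$. Moreover $g(A)=\sum_jg(z_j)\Pi_j$. Applying
this matrix or its adjoint requires the $B_i$ on at most $s$ complex vectors, which proves (i).

For all $j$, including $j=0$, we have $\Pi_j=\tau^2U_-D_jU_+^*+O(\tau)$ in the spectral norm, with a
constant depending only on $f,\Omega,r$. By (\ref{eq:cauchy}),
$$
L_f(A,E)=\sum_{j,k}\Phi_{jk}\Pi_jE\Pi_k
=\tau^4U_-\Bigl(\sum_{j,k}\Phi_{jk}D_j\widehat ED_k\Bigr)U_+^*+O(\tau^3\|E\|_F)
$$
in the Frobenius norm, where $\widehat E=U_+^*EU_-$. Partition $\widehat E$ into four $N\times N$
blocks. By (\ref{eq:isotropic}),
$$
\sum_{j,k}\Phi_{jk}D_j\widehat ED_k=
\begin{bmatrix}0&\sum_iH_i\widehat E_{12}B_i\\ \sum_iB_i\widehat E_{21}H_i&0\end{bmatrix}.
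$$
Take for the $Y_l$ the real and imaginary parts of $\widehat E_{21}$ and $\widehat E_{12}^T$. With
$\omega=\tau^{-4}$ and $\tau$ a sufficiently large constant, we obtain (iii). Maximizing over $E$
gives (ii). \endproof

\section{Hiding a large Kronecker norm}\label{sec:hide}
We call $Z=(G+G^T)/\sqrt{2N}$ a GOE matrix of order $N$ if $G$ has independent standard normal
entries. It satisfies $\PP(\|Z\|>2+t)\le2e^{-Nt^2/4}$ \cite{DS}. From now on $Z_1,\dots,Z_r$ are
independent GOE matrices of order $N$, the integer $r$ is fixed, $N$ is large, and
$$
d=\lceil\log^2N\rceil,\qquad m=\lfloor N/d\rfloor .
$$
The next lemma collects variants of known facts \cite{HT,Pisier}. It is proved in the appendix.

\begin{lemma}\label{lem:gauss}
{\rm(i)} For fixed symmetric contractions $H_i$ of order at most $N$, the bound
$\|\sum_iZ_i\otimes H_i\|\le6\sqrt r$ fails with probability at most $N^24^{-\lfloor N/4\rfloor}$.

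{\rm(ii)} There are symmetric $d\times d$ contractions $H_i^a$, $i\le r$, $a\le m$, with
$$
\|H_i^a\|_F^2\ge d/10,\qquad \Bigl\|\sum_iH_i^a\otimes H_i^b\Bigr\|\le2\sqrt r\quad(a\ne b).
$$

{\rm(iii)} There are symmetric $N\times N$ contractions $H_i$ such that for all real $Y$
$$
\Bigl\|\sum_iH_iYH_i-\frac r{9N}(\tr Y)I\Bigr\|_F\le6\sqrt r\,\|Y\|_F .
$$
\end{lemma}

Fix $\theta\ge2$, and assume that $r$ is so large that
\begin{equation}\label{eq:gamma}
0<\gamma:=\frac{\log(2\theta^2)}{\log(\sqrt r/2)}<\frac15 .
\end{equation}
Put $\rho=\theta/\sqrt r\le1$ and $q=\lfloor N^{1-4\gamma}\rfloor$. Let $\pi$ be the uniform
distribution on the $N\times d$ matrices with orthonormal columns. With the family in
Lemma~\ref{lem:gauss}(ii), consider the hypotheses
\begin{equation}\label{eq:models}
\PP_0:\ B_i=Z_i,\qquad\qquad \PP_a:\ B_i=Z_i+\rho XH_i^aX^T,\quad X\sim\pi .
\end{equation}
For large $\theta$, an algorithm that knows $a$ can find $X$ by the power method on
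$\sum_iB_i\otimes H_i^a$. We show that it cannot share this work effectively among the $m$
possible values of $a$.

\begin{proposition}\label{prop:hide}
For any algorithm using $q$ rounds, the total variation distance between the laws of its
observations under $\PP_0$ and under $m^{-1}\sum_a\PP_a$ tends to zero as $N\to\infty$, uniformly
over algorithms.
\end{proposition}

The proof occupies the rest of this section. We use the parameters
$$
p=\Bigl\lceil\frac{\log m}{\log(\sqrt r/2)}\Bigr\rceil,\quad \Lambda=(2\theta^2)^p,\quad
\lambda=16\theta^2\Lambda,\quad \beta^2=\frac{\lambda d^2}N,\quad \eta=N^{-3\gamma/2}.
$$
By (\ref{eq:gamma}), $\lambda=O(N^\gamma)$.

\subsection{The likelihood ratio}
By conditioning on its random choices we may assume that the algorithm is deterministic. By
linearity we may assume that its queries $\bv_1,\dots,\bv_q$ are orthonormal. Let $P_t$ be the
orthogonal projector onto the span of the first $t$ queries, and set
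$$
J_t=I-P_{t-1}-\tfrac12\bv_t\bv_t^T,\qquad \bw_{t,i}=J_tB_i\bv_t .
$$
Since $B_i$ is symmetric, the $\bw_{t,i}$ carry the same information as the answers.

Suppose that $B_i=Z_i+S_i$ with $S_i$ fixed and symmetric. Given the first $t-1$ rounds, the
compression of $Z_i$ to the range of $I-P_{t-1}$ still has its original Gaussian law. Hence the
$\bw_{t,i}$ are conditionally independent, and
\begin{equation}\label{eq:cond}
\bw_{t,i}\sim\mathcal N(J_tS_i\bv_t,\ J_t/N);
\end{equation}
cf.\ \cite{SER}. The logarithm of the likelihood ratio of round $t$ against $\PP_0$ is therefore
$N\sum_i(\bw_{t,i}^TS_i\bv_t-\frac12\bv_t^TS_iJ_tS_i\bv_t)$.

Let $W$ be the $N\times rq$ matrix with columns $\bw_{t,i}$, and let $W_t$ consist of the columns
from the first $t$ rounds. Define
$$
Q_i=\sum_{t\le q}\bw_{t,i}\bv_t^T,\qquad \cT^a(X)=\rho\sum_iQ_iXH_i^a,\qquad \cT^a_t(X)=\cT^a(P_tX).
$$
The map $\cT_t^a$ is determined by the first $t$ rounds, and
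\begin{equation}\label{eq:row}
\|\cT^a_t(X)\|_F^2\le\rho^2\|W_t\|^2\sum_i\|P_tXH_i^a\|_F^2 .
\end{equation}
For symmetric $S$ we have $\sum_{j\le t}\bv_j^TS(I-J_j)S\bv_j=\frac12\|P_tSP_t\|_F^2$. Using also
$X^TX=I$, we find that for $S_i=\rho XH_i^aX^T$ the likelihood ratio $\ell_t^a(X)$ of the first $t$
rounds satisfies
\begin{equation}\label{eq:lik}
\frac1N\log\ell_t^a(X)=\langle X,\cT_t^aX\rangle-\frac{\rho^2}2\sum_i\|P_tXH_i^a\|_F^2
+\frac{\rho^2}4\sum_i\|P_tXH_i^aX^TP_t\|_F^2 .
\end{equation}

\subsection{Most labels remain unexplored}
Let $\cG_t^a$ be the event that $\|W_t\|^2\le1+\eta$ and that $I-\cT_t^a$ is invertible with
$\|(I-\cT_t^a)^{-1}\|^2\le\lambda$. It depends only on the first $t$ rounds.

\begin{lemma}\label{lem:good}
We have $m^{-1}\sum_a\PP_0(\cG_t^a\text{ fails for some }t\le q)\to0$.
\end{lemma}

{\it Proof.}
Under $\PP_0$ we can write $\bw_{t,i}=J_t^{1/2}\bg_{t,i}/\sqrt N$ with independent standard normal
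vectors $\bg_{t,i}$. Then $\sqrt N\,W=G-[\bv_1,\dots,\bv_q]\Delta$, where $G$ has columns $\bg_{t,i}$.
The $q\times rq$ matrix $\Delta$ has entries $\bv_j^T\bg_{t,i}$ for $j<t$, entries
$(1-2^{-1/2})\bv_t^T\bg_{t,i}$ for $j=t$, and zeros for $j>t$. Since $\bv_1,\dots,\bv_t$ are chosen
before round $t$, these entries are independent centered normal variables of variance at most one.

The usual norm bounds for Gaussian matrices \cite{DS} give $\|W\|\le1+O(\sqrt{rq/N})$ with
probability tending to one. On this event $\|W\|^2\le1+\eta\le2$. The rest of the argument is
deterministic.

For a word $w=(i_1,\dots,i_p)$ let $Q_w=Q_{i_1}\cdots Q_{i_p}$, and define $H_w^a$ likewise. The
matrix of $(\cT^a)^p$ is $\rho^p\sum_wH_w^a\otimes Q_w$. Since $\sum_iQ_iQ_i^T=WW^T\preceq2I$ and
$\sum_i\|Q_i\|_F^2\le2rq$, induction on the length gives $\sum_w\|Q_w\|_F^2\le2^prq$.

Consider the $md^2$ vectors $((H_w^a)_{jk})_w$, indexed by $(a,j,k)$. Their inner products are
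entries of the matrices $(\sum_iH_i^a\otimes H_i^b)^p$. They are at most $r^p$ in modulus for $a=b$,
and at most $(2\sqrt r)^p$ for $a\ne b$. Because $m\le(\sqrt r/2)^p$, the Gram matrix of these vectors
has norm at most $d^2r^p+md^2(2\sqrt r)^p\le2d^2r^p$. Apply this bound to each entry of the $Q_w$:
$$
\sum_a\|(\cT^a)^p\|^2\le\rho^{2p}\sum_{a,j,k}\Bigl\|\sum_w(H_w^a)_{jk}Q_w\Bigr\|_F^2
\le\rho^{2p}\cdot2d^2r^p\cdot2^prq=2d^2rq\Lambda .
$$
Thus $\|(\cT^a)^p\|\le1/2$ for all but $8d^2rq\Lambda=o(m)$ labels.

Fix a label with this property and drop the superscript. By (\ref{eq:row}),
$\|\cT\|\le\sqrt2\,\theta$, so
$$
\|(I-\cT)^{-1}\|\le2\sum_{j<p}(\sqrt2\,\theta)^j\le2\sqrt\Lambda .
$$
Since $P_t\bw_{j,i}=0$ for $j>t$, we have $P_t\cT=P_t\cT P_t$. Multiplying out then shows that
$(I-\cT_t)^{-1}=I+\cT P_t(I-\cT)^{-1}$. Its norm is at most
$1+2\sqrt2\,\theta\sqrt\Lambda\le\sqrt\lambda$, for all $t$ at once. \endproof

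\subsection{Log-concavity of the posterior distribution}
We now fix $a$ and omit it from the notation. Let
$$
\cC_t=\{X:\ \|X^T\bv_j\|\le\beta\text{ for all }j\le t\}.
$$
Let $\mu_t$ and $\nu_t$ be the probability measures proportional to $\ell_t1_{\cC_t}\pi$ and
$\ell_t1_{\cC_{t+1}}\pi$. Both are determined by the first $t$ rounds, since $\bv_{t+1}$ is.

\begin{lemma}\label{lem:concave}
Let $t<q$, and suppose that $\cG_t$ holds. Under either $\mu_t$ or $\nu_t$, for all unit vectors
$\bu\in\R^N$, $\be\in\R^d$ and all real $x$,
\begin{equation}\label{eq:subg}
\E\exp(x\,\bu^TX\be)\le\exp(x^2\lambda/N),\qquad \E(\bu^TX\be)^2\le2\lambda/N .
\end{equation}
\end{lemma}

{\it Proof.}
Let $Y$ be the projection of $X$ onto the span of $\bu,\bv_1,\dots,\bv_{t+1}$ and the columns of
$W_t$. This space has dimension $k\le(r+1)q+1$. The right-hand side of (\ref{eq:lik}) and the
constraints depend on $X$ only through $Y$.

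Under $\pi$, the matrix $Y$ has density proportional to $\det(I-Y^TY)^{(N-k-d-1)/2}$ on $\|Y\|<1$
\cite[Chapter 7]{Eaton}. Under $\mu_t$ or $\nu_t$ it thus has an even density $e^{-\Psi}$ on a
symmetric convex set, on which $\|P_tY\|^2\le q\beta^2$. We bound the second derivative of $\Psi$ in
a direction $E$.

Every term of $-\log\det(I-Y^TY)=\sum_{j\ge1}\tr(Y^TY)^j/j$ is convex. The prior therefore
contributes at least $(N-k-d-1)\|E\|_F^2$.

For a symmetric contraction $H$, the second derivative of $\|YHY^T\|_F^2$ is
$$
2\|EHY^T+YHE^T\|_F^2+4\langle YHY^T,EHE^T\rangle\le12\|Y\|^2\|E\|_F^2 .
$$
Applied to $P_tY$, this shows that the last term of (\ref{eq:lik}) contributes at least
$-3N\theta^2q\beta^2\|E\|_F^2$.

By (\ref{eq:row}) and $\|W_t\|^2\le1+\eta$,
$$
\rho^2\sum_i\|P_tEH_i\|_F^2\ge\|\cT_tE\|_F^2-\eta\theta^2\|E\|_F^2 .
$$
Adding the contributions and completing the square, we obtain
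$$
\frac1N\Psi''(Y)[E,E]\ge\|(I-\cT_t)E\|_F^2-
\Bigl(\frac{k+d+1}N+\eta\theta^2+3\theta^2q\beta^2\Bigr)\|E\|_F^2 .
$$
The term in parentheses is $o(N^{-\gamma})$, hence at most $1/(2\lambda)$ for large $N$. On $\cG_t$
it follows that $\Psi''\succeq N/(2\lambda)$.

By the Brascamp--Lieb inequality \cite{BL}, a density $e^{-\Psi}$ on a convex set with
$\Psi''\succeq\alpha$ gives variance at most $1/\alpha$ to every linear functional of norm one. This
also applies after multiplying the density by $\exp(x\,\bu^TY\be)$. The logarithm of the first
expectation in (\ref{eq:subg}) therefore has second derivative at most $2\lambda/N$ in $x$. Its value
and its derivative vanish at $x=0$, because the density is even. \endproof

\subsection{Proof of Proposition \ref{prop:hide}}
Let $\widetilde\ell_t=\int_{\cC_t}\ell_t\,d\pi$, so that $\widetilde\ell_0=1$. Then
$\widetilde\ell_{t+1}=(1-\epsilon_t)\zeta_{t+1}\widetilde\ell_t$, where
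$$
\epsilon_t=\mu_t(\|X^T\bv_{t+1}\|>\beta),\qquad
\zeta_{t+1}=\int\frac{\ell_{t+1}}{\ell_t}\,d\nu_t .
$$
Assume $\cG_t$. Applying (\ref{eq:subg}) to the $d$ columns of $X$ gives
$$
\epsilon_t\le2d\exp\bigl(-N\beta^2/(4\lambda d)\bigr)=2de^{-d/4}=:\epsilon,
\qquad\text{and}\qquad q\epsilon\to0 .
$$

Write $\bv=\bv_{t+1}$, $J=J_{t+1}$ and $\bb(X)=\rho\sqrt N\,(J^{1/2}XH_iX^T\bv)_{i=1}^r$. By
(\ref{eq:cond}), under $\PP_0$ and given the first $t$ rounds, $\zeta_{t+1}$ has mean one and second
moment $\E e^\chi$. Here $\chi=\bb(X)^T\bb(X')$, and $X,X'$ are independent with law $\nu_t$.

For every unit $\bu$, the Cauchy--Schwarz inequality and (\ref{eq:subg}) give
$|\E\,\bu^TXH_iX^T\bv|\le2\lambda d/N$. Therefore
$$
\E\chi=\|\E\,\bb(X)\|^2\le4\theta^2\lambda^2d^2/N .
$$
Next fix $X'$. The vectors $\bu_i=JX'H_iX'^T\bv$ have norm at most $\beta$, and $\|X^T\bv\|\le\beta$.
With $\be_j$ the coordinate vectors of $\R^d$, we get
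$$
|\chi|\le N\rho^2\beta\sum_{i\le r}\sum_{j\le d}|\bu_i^TX\be_j|=\sigma\xi,\qquad
\sigma^2=2\theta^4\lambda^3d^6/N .
$$
By (\ref{eq:subg}), $\xi$ is an average of $rd$ variables $|\xi_{ij}|$ with
$\E e^{x\xi_{ij}}\le e^{x^2/2}$. Convexity gives $\E e^{2\xi}\le2e^2<15$. For large $N$ we have
$\sigma\le1$, and so
$$
e^\chi\le1+\chi+\tfrac12\chi^2e^{|\chi|}\le1+\chi+\sigma^2e^{2\xi}.
$$
Altogether $\E e^\chi\le1+17\sigma^2$, while $q\sigma^2=O(d^6N^{-\gamma})\to0$.

Let $M$ be the product over $t<q$ of the variables that equal $\zeta_{t+1}$ on $\cG_t$ and $1$
otherwise. Under $\PP_0$ we have $\E M=1$ and $\E M^2\le(1+17\sigma^2)^q$. If all the $\cG_t$ hold,
the likelihood ratio of $\PP_a$ satisfies $\int\ell_q\,d\pi\ge\widetilde\ell_q\ge(1-q\epsilon)M$. The
total variation distance between the observations under $\PP_0$ and $\PP_a$ is thus
$$
\E\Bigl(1-\int\ell_q\,d\pi\Bigr)_+\le\PP_0(\text{some }\cG^a_t\text{ fails})+q\epsilon+
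\bigl((1+17\sigma^2)^q-1\bigr)^{1/2}.
$$
Averaging over $a$ and using Lemma~\ref{lem:good} completes the proof. \endproof

\section{Lower bounds in the Frobenius norm}\label{sec:lower}
We can now prove the main result.

\begin{theorem}\label{th:lower}
Assume that $f$ does not coincide on $\Omega$ with a rational function, and let $R\ge1$ and
$\delta>0$. There are constants $K$, $c>0$ and $n_0$ such that the following holds for $n\ge n_0$.

{\rm(a)} An algorithm that, for every $A\in\cA_n(K)$, returns with probability at least $2/3$ a
number in $[\kappa_F(A)/R,\ R\kappa_F(A)]$ needs more than $n^{1-\delta}$ products.

{\rm(b)} An algorithm that, for every $A\in\cA_n(K)$, returns with probability at least $2/3$ a
matrix $E$ with $\|E\|_F=1$ and $\|L_f(A,E)\|_F\ge\kappa_F(A)/R$ needs at least $cn$ products.

Both statements remain true if a query may be a product with $g(A)$ or $g(A)^*$, for any function
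$g$ defined on the spectrum and chosen by the algorithm.
\end{theorem}

{\it Proof.}
In each part we choose $r$, apply Lemma~\ref{lem:embed}, and set $N=\lfloor n/(2s+4)\rfloor$. In the
end we take the larger of the two values of $K$. With probability $1-o(1)$ all the $B_i$ below have
norm at most $4$, so that $A\in\cA_n(K)$. Each query costs at most $2s$ rounds.

(a) Let $\theta=80(R^2+1)$, and choose $r$ so that (\ref{eq:gamma}) holds with $4\gamma<\delta$. Let
$H_i=\operatorname{diag}(H_i^1,\dots,H_i^m,0)$, of order $N$, and draw the $B_i$ from
(\ref{eq:models}).

Under $\PP_0$, Lemma~\ref{lem:gauss}(i) gives $\|\cB\|\le6\sqrt r$ with probability $1-o(1)$. Under
$\PP_a$, test the map $Y\mapsto\sum_iB_iYH_i^a$ on $Y=X$. With probability $1-o(1)$,
$$
\|\cB\|\ge\frac\rho d\sum_i\|H_i^a\|_F^2-6\sqrt r\ge(\theta/10-6)\sqrt r .
$$
By Lemma~\ref{lem:embed}(ii), $\omega\kappa_F(A)$ is at most $7\sqrt r$ in the first case and at least
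$(8R^2+1)\sqrt r$ in the second. An estimate within a factor $R$ thus separates $\PP_0$ from
$m^{-1}\sum_a\PP_a$, with both error probabilities at most $1/3+o(1)$. For large $n$ we have
$2sn^{1-\delta}\le q$, so an algorithm with at most $n^{1-\delta}$ products would contradict
Proposition~\ref{prop:hide}.

(b) Let $r\ge(468R)^2$, take the $H_i$ from Lemma~\ref{lem:gauss}(iii), and put
$B_i=Z_i+OH_iO^T$ with $O$ uniform on $SO(N)$. By Lemma~\ref{lem:gauss}(i) and (iii), with
probability $1-o(1)$ we have
$$
\Bigl\|\cB(Y)-\frac r{9N}\langle O,Y\rangle O\Bigr\|_F\le12\sqrt r\,\|Y\|_F\qquad\text{for all real }Y .
$$
We may assume that the output always satisfies $\|E\|_F\le1$. Let $Y_1,\dots,Y_4$ correspond to it
as in Lemma~\ref{lem:embed}(iii). Success implies
$$
\frac r9\Bigl(\frac1N\sum_l\langle O,Y_l\rangle^2\Bigr)^{1/2}+13\sqrt r\ge\frac1R\Bigl(\frac r9-13\sqrt r\Bigr).
$$
By the choice of $r$, some $l$ then has $|\langle O,Y_l\rangle|\ge\sqrt N/(4R)$. This last event
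therefore has probability at least $2/3-o(1)$.

If the algorithm is instead run on $B_i=Z_i$, its output is independent of $O$. Concentration on
$SO(N)$ \cite[Chapter 5]{Meckes} then bounds the probability of the same event by
$8\exp(-c_0N^2/R^2)$, with an absolute constant $c_0>0$.

Suppose that $t\le N$ rounds are used. By (\ref{eq:cond}) and the chain rule, the relative entropy
of the joint law of $O$ and the observations in the first experiment, with respect to that in the
second, is at most $Nrt/2$. The data processing inequality for our event gives
$$
\bigl(2/3-o(1)\bigr)\bigl(c_0N^2/R^2-\log8\bigr)\le Nrt/2+\log2 .
$$
Hence $t$ is at least a constant multiple of $N$. \endproof

The matrices in the proof have a bounded number of distinct eigenvalues, which may be disclosed to
the algorithm. Extended and rational Krylov methods are covered by the last sentence of the theorem.
The assumption on $f$ cannot be dropped, as the following consequence of Theorem~\ref{th:upper}
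shows.

\begin{corollary}\label{cor:rational}
Let $f$ be rational, with numerator and denominator of degree at most $k$, and let $f'$ have no zero
in $\Omega$. For every $R>k^{1/4}$ and every fixed $K$, the number $\kappa_F(A)$ can be estimated
within a factor $R$ on $\cA_n(K)$ with $O(\log n)$ products and probability at least $9/10$.
\end{corollary}

{\it Proof.}
The divided difference is a sum of at most $k$ products $g_i(z)h_i(w)$, so $L_f(A,\bv\bu^*)$ has rank
at most $k$. By (\ref{eq:dual}), $\kappa_F(A)\le\kappa_2(A)\le\sqrt k\,\kappa_F(A)$. Compute
$\kappa_2(A)$ to small relative error, and divide it by $k^{1/4}$. \endproof

Among functions whose derivative has no zero in $\Omega$, the rational ones are therefore exactly
those for which $O(\log n)$ products estimate $\kappa_F$ within a factor that does not depend on $K$.

The same construction applies to the separation
$\operatorname{sep}(A_1,A_2)=\min_{\|E\|_F=1}\|A_1E-EA_2\|_F$, which governs the sensitivity of
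invariant subspaces.

\begin{corollary}
Let $\Omega_1,\Omega_2$ be disjoint compact convex sets, each with more than one point. For all
$R\ge1$ and $\delta>0$ there is a $K$ such that, for large $n$, the following task needs more than
$n^{1-\delta}$ products with $A_2$ and $A_2^*$: estimate $\operatorname{sep}(A_1,A_2)$ within a factor
$R$, with probability $2/3$, for all $A_1,A_2$ in the classes $\cA_n(K)$ of $\Omega_1,\Omega_2$.
This holds even if $A_1$ is given explicitly.
\end{corollary}

{\it Proof.}
Take $r+2$ distinct nodes $z_j\in\Omega_1$ and $r+2$ distinct nodes $z'_k\in\Omega_2$. The Cauchy
matrix $\Phi=(1/(z_j-z'_k))$ is nonsingular, so there are vectors with zero sum such that
$\bx_i^T\Phi\by_l=\delta_{il}$ for $i,l\le r$. Build $A_1$ and $A_2$ as in Lemma~\ref{lem:embed}, with
blocks of order $N$, from $D_j=\sum_i(\bx_i)_jH_i$ and $D'_k=\sum_i(\by_i)_kB_i$ respectively. The
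inverse of $E\mapsto A_1E-EA_2$ is $E\mapsto\sum_{j,k}\Phi_{jk}\Pi_jE\Pi'_k$, whose norm is
$\tau^4\|\cB\|+O(\tau^3)$. Now repeat the proof of Theorem~\ref{th:lower}(a). \endproof

\section{Final considerations}\label{sec:final}
On a fixed class of sufficiently non-normal matrices, the spectral and Frobenius condition numbers
of a non-rational matrix function have exponentially different matrix-vector costs. In particular,
no truncation or relaxation strategy can make bidiagonalization of the Fr\'echet derivative both
reliable and cheap on the whole class. The spectral condition number is an upper bound for the
Frobenius one, and its cost has the same dependence on $n$ as that of $\|f(A)\|$.

The results have three limitations. First, the constant in Theorem~\ref{th:upper}, as our proof gives
it, is exponential in a power of $1/\varepsilon$. The theorem settles the dependence on $n$, but it
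does not provide a practical method, and we report no experiments. Second, the bound in
Theorem~\ref{th:lower}(b) has the optimal order, while in part (a) the constant $K$ grows as $\delta$
decreases. We have not proved that the value of $\kappa_F$ requires $\Omega(n)$ products for a single
fixed $K$. Third, the lower bounds are worst case statements about complex matrices that are far from
normal. They do not exclude good estimators for normal matrices or for particular applications.

\begin{thebibliography}{99}

\bibitem{AA}
{\sc A.~C. Antoulas and B.~D.~O. Anderson}, {\em On the scalar rational interpolation problem},
IMA J. Math. Control Inform., 3 (1986), pp.~61--88.

\bibitem{BL}
{\sc H.~J. Brascamp and E.~H. Lieb}, {\em On extensions of the Brunn--Minkowski and
Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an
application to the diffusion equation}, J. Funct. Anal., 22 (1976), pp.~366--389.

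\bibitem{BHSW}
{\sc M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth}, {\em The gradient complexity of linear
regression}, in Conference on Learning Theory, 2020.

\bibitem{CK}
{\sc M.~Crouzeix and D.~Kressner}, {\em A bivariate extension of the Crouzeix--Palencia result with an
application to Fr\'echet derivatives of matrix functions}, arXiv:2007.09784, 2020.

\bibitem{DS}
{\sc K.~R. Davidson and S.~J. Szarek}, {\em Local operator theory, random matrices and Banach spaces},
in Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, 2001, pp.~317--366.

\bibitem{DEM}
{\sc M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer}, {\em The matrix-vector complexity of $Ax=b$},
arXiv:2602.04842, 2026.

\bibitem{Eaton}
{\sc M.~L. Eaton}, {\em Group Invariance Applications in Statistics}, Institute of Mathematical
Statistics, 1989.

\bibitem{GS}
{\sc S.~W. Gaaf and V.~Simoncini}, {\em Approximating the leading singular triplets of a large matrix
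function}, arXiv:1505.03453, 2015.

\bibitem{HT}
{\sc U.~Haagerup and S.~Thorbj{\o}rnsen}, {\em Random matrices and $K$-theory for exact
$C^*$-algebras}, Doc. Math., 4 (1999), pp.~341--450.

\bibitem{Higham}
{\sc N.~J. Higham}, {\em Functions of Matrices: Theory and Computation}, SIAM, Philadelphia, 2008.

\bibitem{KR}
{\sc P.~Kandolf and S.~D. Relton}, {\em A block Krylov method to compute the action of the Fr\'echet
derivative of a matrix function on a vector with applications to condition number estimation},
SIAM J. Sci. Comput., 39 (2017), pp.~A1416--A1434.

\bibitem{KL}
{\sc C.~Kenney and A.~J. Laub}, {\em Condition estimates for matrix functions}, SIAM J. Matrix Anal.
Appl., 10 (1989), pp.~191--209.

\bibitem{Kressner}
{\sc D.~Kressner}, {\em A Krylov subspace method for the approximation of bivariate matrix functions},
in Structured Matrices in Numerical Linear Algebra, Springer, 2019, pp.~197--214.

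\bibitem{KO}
{\sc D.~Kressner and P.~Oehme}, {\em A novel Krylov subspace method for approximating Fr\'echet
derivatives of large-scale matrix functions}, Electron. Trans. Numer. Anal., 65 (2026), pp.~110--122.

\bibitem{KW}
{\sc J.~Kuczy\'nski and H.~Wo\'zniakowski}, {\em Estimating the largest eigenvalue by the power and
Lanczos algorithms with a random start}, SIAM J. Matrix Anal. Appl., 13 (1992), pp.~1094--1122.

\bibitem{LP}
{\sc C.-K. Li and Y.-T. Poon}, {\em The joint essential numerical range of operators: convexity and
related results}, Studia Math., 194 (2009), pp.~91--104.

\bibitem{Meckes}
{\sc E.~S. Meckes}, {\em The Random Matrix Theory of the Classical Compact Groups}, Cambridge
University Press, 2019.

\bibitem{MSW}
{\sc R.~A. Meyer, W.~Swartworth, and D.~P. Woodruff}, {\em Understanding the Kronecker matrix-vector
complexity of linear algebra}, arXiv:2502.08029, 2025.

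\bibitem{Pisier}
{\sc G.~Pisier}, {\em Quantum expanders and geometry of operator spaces}, J. Eur. Math. Soc., 16
(2014), pp.~1183--1219.

\bibitem{SER}
{\sc M.~Simchowitz, A.~El~Alaoui, and B.~Recht}, {\em On the gap between strict-saddles and true
convexity: An $\Omega(\log d)$ lower bound for eigenvector approximation}, arXiv:1704.04548, 2017.

\bibitem{Timoney}
{\sc R.~M. Timoney}, {\em Some formulae for norms of elementary operators}, J. Operator Theory, 57
(2007), pp.~121--145.

\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:gauss}}
(i) Let $j=\lfloor N/4\rfloor\ge2$. The tail bound for a GOE matrix $Z$ gives
$\E(\|Z\|-2)_+^{2j}\le2\,j!\,(4/N)^j\le1$, so $\E\|Z\|^{2j}\le9^j$.

By Wick's formula, $\E\tr(Z_{i_1}\cdots Z_{i_{2j}})$ is a sum of weights $c_\varpi$ over those pairings
$\varpi$ of $\{1,\dots,2j\}$ that join only equal indices. The weights are nonnegative, and their sum
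over all pairings is $\E\tr Z^{2j}$. Each pairing is compatible with $r^j$ index sequences, and
$|\tr(H_{i_1}\cdots H_{i_{2j}})|\le N$. Therefore
\begin{equation}\label{eq:moment}
\E\Bigl\|\sum_iZ_i\otimes H_i\Bigr\|^{2j}\le\E\tr\Bigl(\sum_iZ_i\otimes H_i\Bigr)^{2j}
\le Nr^j\,\E\tr Z^{2j}\le N^2(9r)^j .
\end{equation}
Markov's inequality gives the claim.

(ii) Let the $3H_i^a$ be independent GOE matrices of order $d$. The conditions $\|H_i^a\|\le1$ and
$\|H_i^a\|_F^2\ge d/10$ each fail with probability $O(e^{-cd})$ for some $c>0$; for the second one,
use the lower tail of the $\chi^2$ distribution. Given contractions $H_i^b$, part (i) in dimension $d$
shows that $\|\sum_iH_i^a\otimes H_i^b\|\le2\sqrt r$ fails with probability $O(e^{-cd})$ as well. There
are $O(N^2)$ conditions and $d\ge\log^2N$, so all of them hold for some outcome.

(iii) Let $Z_i'$ be independent copies of the $Z_i$. Then $U_i=(Z_i+Z_i')/\sqrt2$ and
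$V_i=(Z_i-Z_i')/\sqrt2$ are independent GOE matrices, and
$Z_i\otimes Z_i-Z_i'\otimes Z_i'=U_i\otimes V_i+V_i\otimes U_i$. For large $N$, Jensen's inequality
and (\ref{eq:moment}), applied conditionally on the $V_i$, give
$$
\E\Bigl\|\sum_i\bigl(Z_i\otimes Z_i-\E\,Z_i\otimes Z_i\bigr)\Bigr\|
\le2\,\E\Bigl\|\sum_iU_i\otimes V_i\Bigr\|\le8\sqrt r\ \E\max_i\|V_i\|\le24\sqrt r .
$$
For some outcome the norm on the left is at most $48\sqrt r$ and all $\|Z_i\|\le3$. Put $H_i=Z_i/3$.
Since $\E\,Z_iYZ_i=(Y^T+(\tr Y)I)/N$, the required bound holds with the constant
$48\sqrt r/9+r/(9N)\le6\sqrt r$. \endproof

\end{document}
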